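# An Exactly Doubly Robust Learner for Heterogeneous Effects in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Chang, Dillon and Syrgkanis (2025) learn the conditional average treatment effect on the treated (CATT) by minimizing a doubly robust *incomplete squared loss*. We ask whether the minimizer is itself doubly robust, and show that it is not. Even with a known propensity, its ridge-penalized version has a bias of first order in the error of the outcome model. This bias can exceed that of the plug-in learner. We remove it exactly, at every sample size, by giving each control the influence it would have if it joined the treated sample. The resulting learner is the only one with this property. It satisfies an oracle inequality with no assumption on the features, and it gives valid root-$n$ confidence intervals when the number of features is proportional to the number of treated units. The original minimizer fails on both counts.

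## 1. Introduction

Difference-in-Differences (DiD) studies increasingly report how an effect varies across units. Doubly robust estimation of the average effect is well understood (Sant'Anna & Zhao, 2020), and Ning et al. (2020) treat a semiparametric model of heterogeneity. Lan et al. (2025) give a general method for the CATT conditional on any subset of the covariates. Their loss needs no outcome model for the treated, and its expectation depends on the nuisance errors only through their product.

However, an analyst reports the minimizer of a sample loss, which need not inherit this property. For the DR-learner (Kennedy, 2023) the issue does not arise. It regresses a conditionally unbiased pseudo-outcome on covariates, so any linear smoother preserves double robustness. The inference of Semenova & Chernozhukov (2021) and the distribution-free rates of Yang et al. (2023) rest on this structure. The incomplete loss lacks it, because its quadratic term uses only treated units while its linear term also uses controls.

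In this paper, we determine what the missing square costs and how to recover it. A treated unit enters the Gram matrix and so damps its own influence, while a control does not. The controls therefore overcorrect the outcome model. With $p$ Gaussian features and $n_1$ treated units, the overshoot is $p/(n_1-p)$ times the error being corrected. Our *add-one learner* divides each control's pseudo-outcome by one plus its leverage. We prove that it is exactly doubly robust (Theorem 4.1), unique (Theorem 4.2), accurate for every feature distribution (Theorem 4.3), and asymptotically normal in proportional dimension (Theorem 5.2). We know of no earlier CATT learner with these guarantees.

Several of our tools have precedents. The bias is related to the own-observation bias of instrumental variables (Angrist et al., 1999) and to inversion bias in sketching (Dereziński et al., 2021). Wu & Gagnon-Bartsch (2018), Lei & Ding (2021) and Celentano & Wainwright (2023) correct biases caused by fitting a *nuisance* regression. Here the nuisances come from independent data, and the bias is caused by fitting the *target*. Our moment calculations are instances of integration by parts for Bernoulli variables (Hudson, 1978; Privault, 2008). We also use the completeness method of Halmos (1946) and the exchangeability arguments of Forster & Warmuth (2002) and Mourtada et al. (2021). Our standard error adapts the leave-out estimator of Kline et al. (2020) and Jochmans (2022).

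## 2. Problem Statement

We observe $n$ i.i.d. units with covariates $W$, treatment $D\in\{0,1\}$ and outcome change $\Delta Y=Y_1-Y_0$. For a subvector $X$ of $W$, the target is
$$\theta_0(X)=\mathbb E[Y_1(1)-Y_1(0)\mid D=1,X].$$
Write $g_0(W)=\mathbb E[\Delta Y\mid D=0,W]$, $\pi_0(W)=\mathbb P(D=1\mid W)$, $\gamma(X)=\mathbb P(D=1\mid X)$ and $\rho=\mathbb P(D=1)$. Let $\|f\|_{D=1}^2=\mathbb E[f(X)^2\mid D=1]$ and $\mathbf X=(X_1,\dots,X_n)$.

### 2.1. Assumptions and Identification

**Assumption 2.1 (Identification).** Parallel trends and no anticipation hold conditionally on $W$, and $0<\pi_0(W)<1$.

Then $\theta_0(X)=\mathbb E[\Delta Y-g_0(W)\mid D=1,X]$ (Lan et al., 2025, Proposition 2.3). We condition on estimates $\hat g$ and $\hat\pi\in(0,1)$ from an auxiliary sample and form
$$\widehat Y=\frac{D-\hat\pi(W)}{1-\hat\pi(W)}\,\{\Delta Y-\hat g(W)\}.$$
We assume that $\Delta Y$, $g_0(W)$ and $\widehat Y$ are square integrable. The nuisance errors enter through two functions:
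$$a(X)=\frac1{\gamma(X)}\mathbb E\Big[(g_0-\hat g)\frac{(1-\pi_0)\hat\pi}{1-\hat\pi}\,\Big|\,X\Big],\qquad b(X)=\frac1{\gamma(X)}\mathbb E\Big[(g_0-\hat g)\frac{\pi_0-\hat\pi}{1-\hat\pi}\,\Big|\,X\Big].$$
Here $b$ is the usual product bias. The function $a$ is of first order: when $\hat\pi=\pi_0$, it equals $\mathbb E[g_0-\hat g\mid D=1,X]$.

**Lemma 2.2.** Let $\bar\theta=\theta_0+b$ and $U=\widehat Y-D\bar\theta(X)$. Then $\mathbb E[U\mid X]=0$ and
$$\mathbb E[DU\mid X]=-\mathbb E[(1-D)\widehat Y\mid X]=\gamma(X)a(X).$$

### 2.2. Learners

Fix features $\phi(X)\in\mathbb R^p$ and a penalty $\lambda>0$, which may be arbitrarily small. Let $T$ be the set of treated units, and write $\phi_i=\phi(X_i)$, $a_i=a(X_i)$, and so on. Define
$$G_S=\Big(\lambda I+\sum_{j\in S}\phi_j\phi_j^\top\Big)^{-1},\qquad h_i=\phi_i^\top G_{T\setminus i}\,\phi_i .$$
The treated hat matrix is $H=(\phi_i^\top G_T\phi_j)_{i,j\in T}$. Put $M=I-H$, so that $M_{ii}=1/(1+h_i)$. The effective dimension is $d_n=\mathbb E\operatorname{tr}H\le p$.

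The penalized incomplete squared loss is $\sum_i\{D_i(\phi_i^\top\beta)^2-2\widehat Y_i\phi_i^\top\beta\}+\lambda\|\beta\|^2$. We compare its minimizer $\tilde\beta$ with an oracle that sees a function $f$ without noise on the treated units:
$$\tilde\beta=G_T\sum_{i=1}^n\phi_i\widehat Y_i,\qquad \beta^{\rm or}[f]=G_T\sum_{i\in T}\phi_if(X_i).$$

**Definition 2.3 (Exact Double Robustness).** An estimator is exactly doubly robust if its mean equals $\mathbb E\beta^{\rm or}[\theta_0]$ whenever, at each $w$, either $\hat g(w)=g_0(w)$ or $\hat\pi(w)=\pi_0(w)$.

This condition gives $b=0$, so the population loss is exactly correct.

## 3. Bias of the Incomplete Squared Loss

**Proposition 3.1 (First-Order Bias).** We have
$$\mathbb E\big[\tilde\beta-\beta^{\rm or}[\theta_0+b]\,\big|\,\mathbf X\big]=-\mathbb E\Big[G_T\sum_{i\in T}h_i\,\phi_i\,a_i\,\Big|\,\mathbf X\Big].$$
Suppose further that $\hat\pi=\pi_0$ and $\mathbb E\|\phi\|^4<\infty$. Then there is a coordinate $k$ such that, if $g_0-\hat g=\epsilon\,\phi^{(k)}(X)$ with $\epsilon>0$,
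$$\mathbb E\big[\tilde\beta-\beta^{\rm or}[\theta_0]\big]^{(k)}\le-\epsilon\,\frac{d_n}{p}\cdot\frac{d_n}{n\rho-d_n}.$$

Exact double robustness therefore fails for every such design with nonzero features. Large leverages also arise in ordinary specifications. If the features are site indicators, a treated unit in a site with $m$ treated units has $h_i=1/(m-1+\lambda)$.

**Example 3.2 (Overcorrection in a randomized experiment).** Let $\phi(X)=X=W\sim N(0,I_p)$, $D\sim\mathrm{Bernoulli}(1/2)$ and $\Delta Y\sim N(0,1)$ be independent, so that $\theta_0=0$. Take $\lambda=1$, the true propensity, and $\hat g=-\epsilon v^\top X$ with $\|v\|=1$ and $0<\epsilon\le1$. If $p\le(1-\eta)n/2$ for a fixed $\eta>0$, then
$$v^\top\tilde\beta=-\frac{2p}{n-2p}\,\epsilon+O_P(n^{-1/2}).$$
The plug-in learner, which drops the controls, has error $\epsilon+O_P(n^{-1/2})$. The doubly robust loss thus has the larger bias once $p>n/4$.

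**Example 3.3 (Failure with the true nuisances).** Let $D$ be a fair coin and $\Delta Y$ a fair sign. Let $\phi(X)=X=W$ equal $3n$ with probability $1/n$, and $1$ otherwise. Take all three independent, with $\lambda=1$ and both nuisances known. Even after clipping to $[-2,2]$, the function $\phi\tilde\beta$ has mean squared error at least $2/e$ for every $n\ge2$.

Neither example contradicts Theorem 3.6 of Lan et al. (2025), which takes a bound on the excess risk as given.

## 4. Add-One Learner for CATT

We propose to divide each control's term in the loss by $1+h_i$. The minimizer becomes
$$\hat\beta=G_T\Big(\sum_{i\in T}\phi_i\widehat Y_i+\sum_{i\notin T}\frac{\phi_i\widehat Y_i}{1+h_i}\Big)=\sum_{i=1}^nG_{T\cup i}\,\phi_i\widehat Y_i. \tag{1}$$
The first form needs one matrix inversion and no additional nuisance. The second, which follows from the Sherman–Morrison formula, shows that no unit's weight depends on its own treatment.

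For a fixed vector $v$, let $u_i=v^\top G_{T\cup i}\phi_i$. Also let $\omega^2(X)=\mathbb E[U^2\mid X]/\gamma(X)$.

**Theorem 4.1 (Exact Double Robustness).** For every $n$, $\phi$ and $\lambda$, the difference $\delta=\hat\beta-\beta^{\rm or}[\theta_0+b]$ satisfies $\mathbb E[\delta\mid\mathbf X]=0$ and
$$\mathbb E[(v^\top\delta)^2\mid\mathbf X]\le\mathbb E\Big[\sum_{i\in T}\omega_i^2u_i^2\,\frac{\|M\|}{M_{ii}}\,\Big|\,\mathbf X\Big]. \tag{2}$$

Without the ratio $\|M\|/M_{ii}$, the right side is the noise variance of ridge regression on the treated units with noise level $\omega$. The ratio is at most $1+h_i$. It is also at most the condition number of $(\phi_i^\top\phi_j)_{i,j\in T}+\lambda I$, so (2) remains informative under interpolation. If the $n$ feature vectors are linearly independent and some control has $\widehat Y_i\neq0$, then $\tilde\beta$ diverges as $\lambda\downarrow0$, whereas $\hat\beta$ converges.

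The correction is forced, even among nonlinear estimators.

**Theorem 4.2 (Uniqueness).** Fix $\hat g$ and $\hat\pi$. Any statistic that is symmetric in the units and exactly doubly robust over all finitely supported laws equals $\hat\beta$ on every sample with distinct $W_1,\dots,W_n$.

Since $h_i$ depends on $\lambda$, no choice of pseudo-outcomes that ignores the second stage can repair the loss for all penalties.

**Theorem 4.3 (Distribution-Free CATT Rates).** Suppose that $|\theta_0|\le L$, $\mathbb E[|\widehat Y|\mid X]\le L\gamma(X)$ and $\mathbb E[\widehat Y^2\mid X]\le L^2\gamma(X)$. Let $\hat\theta$ be $\phi^\top\hat\beta$ clipped to $[-L,L]$, and let $N=(n+1)\rho$. For every feature map and every $\lambda>0$,
$$\big(\mathbb E\|\hat\theta-\theta_0\|_{D=1}^2\big)^{1/2}\le\inf_\beta\Big\{\|\theta_0-\phi^\top\beta\|_{D=1}^2+\frac{\lambda\|\beta\|^2}{N}\Big\}^{1/2}+\|b\|_{D=1}+6L\sqrt{\frac{d_{n+1}}N}.$$

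**Remark 4.4.** The features need no boundedness, moment or eigenvalue condition. The approximation error and the product bias both have constant one. In Example 3.3, the theorem bounds the mean squared error by $288/(n+1)$.

The conditions also permit rare treatment. Suppose $|\Delta Y-\hat g|\le R$, $\hat\pi\le1-c$ and $\hat\pi\le\kappa\pi_0$ for some $\kappa\ge1$. Then both moment conditions hold for $L\ge R(1+\kappa/c)$. Unlike Lan et al. (2025), we need no uniform lower bound on the propensity.

## 5. Inference with Many Features

We now let the law, the dimension $p$ and the nuisance estimates vary with $n$. The target is $v^\top\beta_0$ for a deterministic unit vector $v$. Write $\|a\|_4=(\mathbb E[Da^4])^{1/4}$.

**Assumption 5.1 (Linear CATT).** We have $\theta_0=\phi^\top\beta_0$, and for a constant $K$:

1. $\|\beta_0\|\le K$, $\lambda\le K$, $\gamma\le1-1/K$ and $1/K\le\operatorname{Var}(\widehat Y\mid X,D=1)\le K$.
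2. $\mathbb E[(t^\top\phi)^4(1+\widehat Y^4)]\le K$ for all unit vectors $t$.
3. $\mathbb E\|G_{T\setminus1}\|^4\le K/n^4$.

Part 3 allows proportional dimension. Suppose $\lambda=1$, part 2 holds, and $\mathbb E[D\phi\phi^\top]\succeq I/K$. Then part 3 holds, with a larger constant, whenever $p\le c(K)n$. For centered Gaussian treated features, it holds throughout $p\le(1-\eta)n\rho$. Appendix A.5 verifies both statements.

Let $y=(\widehat Y_i)_{i\in T}$, so that $(1+h_i)(My)_i$ is the leave-one-out residual among the treated. Define
$$\widehat V=\sum_{i\notin T}u_i^2\widehat Y_i^2+\sum_{i\in T}u_i^2\,\widehat Y_i\,(1+h_i)(My)_i .$$

**Theorem 5.2 (Asymptotic Normality).** Under Assumption 5.1, let $V=\sum_iu_i^2\operatorname{Var}(\widehat Y_i\mid X_i,D_i)$. Then $nV$ and $1/(nV)$ are $O_P(1)$, and
$$v^\top(\hat\beta-\beta_0)=\sqrt V\,Z_n+O_P\big(\|b\|_{D=1}+n^{-1/2}\|a\|_4+n^{-1}\big),\qquad Z_n\Rightarrow N(0,1).$$
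If $\|b\|_{D=1}=o(n^{-1/2})$ and $\|a\|_4\to0$, however slowly, then
$$v^\top(\hat\beta-\beta_0)\big/\sqrt{\widehat V}\Rightarrow N(0,1).$$

**Proposition 5.3 (When the Correction Is Needed).** Under Assumption 5.1,
$$v^\top(\tilde\beta-\hat\beta)=O_P\big(p\|a\|_4/n+\sqrt p/n\big).$$

For $p=o(n)$, the original minimizer thus has the same limit under the extra condition $p\|a\|_4=o(\sqrt n)$. Example 3.2 satisfies Assumption 5.1 and shows that this condition is sharp. With outcome error $n^{-1/4}$, the original learner requires $p=o(n^{3/4})$, while the add-one learner allows $p$ of order $n$.

## 6. Extension to General Conditional Functionals

Theorems 4.1, 4.3 and 5.2 use only that $(X,D,\widehat Y)$ is i.i.d. with $D$ binary, once $a$ and $b$ are defined by the identities in Lemma 2.2. They therefore cover the conditional functionals under covariate shift of Lan et al. (2025, Section 4), with $D$ indicating the target sample.

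The construction also extends to any linear smoother $\sum_{i\in T}s_i(T)y_i$ whose weights depend only on the covariates of the units in $T$. Its add-one version is $\sum_is_i(T\cup i)\widehat Y_i$, and the mean identity of Theorem 4.1 holds with the same proof. Our results do not cover second stages that are nonlinear in the outcomes. Nor do they cover the instrumented loss, whose quadratic weight is not binary.

## A. Proofs

### A.1. Preliminaries

*Proof of Lemma 2.2.* Write $(D-\hat\pi)/(1-\hat\pi)=D-(1-D)\hat\pi/(1-\hat\pi)$. Conditioning on $W$ and then on $X$ gives $\mathbb E[(1-D)\widehat Y\mid X]=-\gamma a$. Identification gives $\mathbb E[D\widehat Y\mid X]=\gamma\theta_0+\mathbb E[\pi_0(g_0-\hat g)\mid X]$. These sum to $\gamma(\theta_0+b)$, so $\mathbb E[U\mid X]=0$. Finally, $(1-D)U=(1-D)\widehat Y$. ∎

Form $H$ and $M$ on any index set $S$. Then $0\prec M\preceq I$, and for $i,j\in S$,
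$$G_{S\setminus j}=G_S+\frac{G_S\phi_j\phi_j^\top G_S}{M_{jj}},\qquad G_{S\setminus j}\phi_j=\frac{G_S\phi_j}{M_{jj}}, \tag{3}$$
$$\sum_{k\ne i}H_{ik}^2=(M^2)_{ii}-M_{ii}^2\le M_{ii}(\|M\|-M_{ii})\le M_{ii}H_{ii}, \tag{4}$$
$$\|My\|^2\le y^\top My=\min_\beta\Big\{\sum_{k\in S}(y_k-\phi_k^\top\beta)^2+\lambda\|\beta\|^2\Big\}\quad\text{for all }y\in\mathbb R^S. \tag{5}$$

Call $F$ *free of unit $i$* if it is a function of $\mathbf X$ and $(D_j)_{j\ne i}$. Both $h_i$ and $G_{T\cup i}\phi_i$ are free of unit $i$. If $R_i$ depends only on unit $i$ and $\mathbb E[R_i\mid X_i]=\gamma_ir_i$, independence gives
$$\mathbb E[R_iF\mid\mathbf X]=\mathbb E[D_ir_iF\mid\mathbf X]. \tag{6}$$

We use two published bounds.

- **Davidson & Szarek (2001).** For $m\ge p$, all singular values of an $m\times p$ standard Gaussian matrix lie in $[\sqrt m-\sqrt p-t,\ \sqrt m+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$.
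- **Oliveira (2016).** Let $\psi_1,\dots,\psi_m\in\mathbb R^p$ be i.i.d., with $\Sigma=\mathbb E\psi\psi^\top$ and $\{\mathbb E(t^\top\psi)^4\}^{1/2}\le\kappa\,t^\top\Sigma t$ for all $t$. For an absolute constant $C$, with probability at least $1-\alpha$,
$$\frac1m\sum_j\psi_j\psi_j^\top\succeq\Big(1-C\kappa\sqrt{\{p+2\log(2/\alpha)\}/m}\Big)\Sigma.$$

### A.2. Bias

*Proof of Proposition 3.1.* For a control, $G_T\phi_i=(1+h_i)G_{T\cup i}\phi_i$. Hence
$$\tilde\beta-\beta^{\rm or}[\bar\theta]=\sum_iG_{T\cup i}\phi_i\,\{U_i+h_i(1-D_i)\widehat Y_i\},$$
and the first claim follows from (6) and Lemma 2.2.

In the second claim, $b=0$ and $a=\epsilon\phi^{(k)}$. The bias of coordinate $k$ is therefore $-\epsilon\Gamma_{kk}$, where $\Gamma=\mathbb E[G_T\sum_{i\in T}h_i\phi_i\phi_i^\top]$. By Cauchy–Schwarz,
$$\operatorname{tr}\Gamma=\mathbb E\sum_{i\in T}\frac{H_{ii}^2}{1-H_{ii}}\ge\frac{d_n^2}{n\rho-d_n}.$$
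Choose $k$ with $\Gamma_{kk}\ge\operatorname{tr}\Gamma/p$. ∎

*Proof for Example 3.2.* Let $S_1,S_0$ be the sums of $X_iX_i^\top$ over the $n_1$ treated and $n_0$ control units, and put $G=G_T$. Then
$$v^\top\tilde\beta=v^\top G\sum_i(2D_i-1)X_i\Delta Y_i+\epsilon\,v^\top GS_1v-\epsilon\,v^\top GS_0v.$$
The Gaussian bound gives $\|S_1^{-1}\|=O_P(1/n)$ and $\|S_0+S_1\|=O_P(n)$. So the first term has conditional variance $O_P(1/n)$, and $v^\top GS_1v=1-v^\top Gv=1+O_P(1/n)$.

Given the treatments and the treated covariates, $v^\top GS_0v$ has mean $n_0v^\top Gv$ and variance at most $2n_0\|Gv\|^2=O_P(1/n)$. Moreover, $v^\top Gv=v^\top S_1^{-1}v+O_P(n^{-2})$. Given $n_1\ge p$, the variable $1/(v^\top S_1^{-1}v)$ is $\chi^2_{n_1-p+1}$. Thus $n_0v^\top Gv=n/(n-2p)+O_P(n^{-1/2})$, which gives the expansion. Dropping the controls gives the claim for the plug-in learner. ∎

*Proof for Example 3.3.* With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one unit has $X=3n$ and that unit is a control. Since $|\widehat Y_i|=1$, on this event $|\tilde\beta|\ge\{3n-(n-1)\}/n>2$. The clipped function then has absolute value $2$ everywhere, while $\theta_0=0$. ∎

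### A.3. Exact Double Robustness

*Proof of Theorem 4.1.* By (1), $v^\top\delta=\sum_iu_iU_i$. We condition on $\mathbf X$ throughout. Each $u_i$ is free of unit $i$. By (6), the sum has mean zero, and its diagonal terms contribute $\mathbb E\sum_{i\in T}\omega_i^2u_i^2$ to the second moment.

For $i\ne j$, condition also on all other treatments. Then $u_i$ is a function of $D_j$ alone. Let $\nabla_ju_i$ be its value at $D_j=1$ minus its value at $D_j=0$. Lemma 2.2 gives $\mathbb E[U_ju_i]=\gamma_ja_j\nabla_ju_i$. Since units $i$ and $j$ are independent,
$$\mathbb E[u_iU_iu_jU_j]=\gamma_i\gamma_ja_ia_j\,\nabla_ju_i\,\nabla_iu_j=\mathbb E[D_iD_ja_ia_j\,\nabla_ju_i\,\nabla_iu_j].$$

When $i,j\in T$, (3) gives $\nabla_ju_i=-u_jH_{ij}/M_{jj}$. Put $t_i=a_iu_i/M_{ii}$. The off-diagonal terms thus contribute the expectation of
$$\sum_{i\ne j\in T}t_it_jH_{ij}^2\le\sum_{i\in T}t_i^2\sum_{j\ne i}H_{ij}^2\le\sum_{i\in T}a_i^2u_i^2\Big(\frac{\|M\|}{M_{ii}}-1\Big),$$
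where we used $2t_it_j\le t_i^2+t_j^2$ and (4). Since $a=\mathbb E[U\mid X,D=1]$, Jensen's inequality gives $a_i^2\le\omega_i^2$. Adding the diagonal terms proves (2). ∎

This proof applies to any $U$ with $\mathbb E[U\mid X]=0$ and finite conditional variance. It also allows any positive definite matrix in place of $\lambda I$. We use both extensions below.

*Proof of Theorem 4.2.* Let $f$ be the difference between the statistic and $\hat\beta$. By Theorem 4.1, $\mathbb Ef=0$ under every finitely supported law allowed by Definition 2.3.

Fix distinct $w_1,\dots,w_n$. For each $i$, choose a finitely supported law $Q_i$ of $(D,\Delta Y)$ under which at least one nuisance is correct at $w_i$. Give $w_i$ probability $t_i$. Then $\mathbb Ef$ is a homogeneous polynomial in $t$ that vanishes on the open simplex, and hence identically. By symmetry, its coefficient of $t_1\cdots t_n$ is
$$n!\int f\big((w_i,d_i,y_i)_{i\le n}\big)\prod_i dQ_i(d_i,y_i)=0. \tag{7}$$

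Now suppose that a function $q(d,y)$ integrates to zero under every allowed $Q_i$. First take the propensity $\hat\pi(w_i)$ and arbitrary point masses $y_1,y_0$ in the two groups. Then
$$\hat\pi(w_i)\,q(1,y_1)+\{1-\hat\pi(w_i)\}\,q(0,y_0)=0,$$
so $q(d,y)=\alpha\{d-\hat\pi(w_i)\}$ for a constant $\alpha$. Next take a different propensity and $y_0=\hat g(w_i)$. This gives $\alpha=0$, so $q\equiv0$. Applying this fact to each coordinate of (7) in turn yields $f=0$. ∎

### A.4. Rates

*Proof of Theorem 4.3.* Add an independent test unit, indexed by $0$. Let $T^+$ be the treated set among units $0,\dots,n$, with matrices $H^+$ and $M^+$. Write $\mathbb E_1$ for expectation given $D_0=1$, and put $d=d_{n+1}$. If the statistics $f_k$ are permuted along with the units, exchangeability gives
$$\mathbb E_1f_0=\frac1N\,\mathbb E\sum_{k\in T^+}f_k. \tag{8}$$

Let $m=M^+_{00}\in(0,1]$. The clipped error is at most the unclipped error, and also at most $2L$. Therefore
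$$|\hat\theta(X_0)-\theta_0(X_0)|\le m\,|\phi_0^\top\hat\beta-\theta_0(X_0)|+2LH^+_{00}. \tag{9}$$
By (8), $\mathbb E_1(H_{00}^+)^2\le\mathbb E_1H^+_{00}=d/N$.

By (3), $m\phi_0^\top G_T=\phi_0^\top G_{T^+}$. Let $\boldsymbol\theta$ and $\mathbf b$ list the values of $\theta_0$ and $b$ on $T^+$. Then
$$m\{\phi_0^\top\hat\beta-\theta_0(X_0)\}=-(M^+\boldsymbol\theta)_0+\{(H^+-\operatorname{diag}H^+)\mathbf b\}_0+m\phi_0^\top\delta .$$
By (8) and (5), the first term has root mean square at most the infimum in the theorem. The matrix $H^+-\operatorname{diag}H^+$ is a difference of positive semidefinite contractions, so its norm is at most one. By (8), the second term has root mean square at most $\|b\|_{D=1}$.

For the third term, consider a control $i$ and form $H,M$ on $T^+\cup i$. By (3),
$$\phi_0^\top G_{T\cup i}\phi_i=H_{0i}/M_{00},\qquad m=M_{00}-H_{0i}^2/M_{ii}.$$
Their product is $H_{0i}-c_i$, where $c_i=H_{0i}^3/(M_{00}M_{ii})$. Define $c_i$ by the same formula for treated $i$, so that it is free of unit $i$. Then $m\phi_0^\top\delta=J_1-J_2$, where
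$$J_1=\sum_{i=1}^n\phi_0^\top G_{T^+\cup i}\phi_i\,U_i,\qquad J_2=\sum_{i=1}^n(1-D_i)\widehat Y_ic_i.$$

The hypotheses give $|\bar\theta|\le L$, and hence $\omega\le2L$. Condition on unit $0$, and apply (2) with $v=\phi_0$ and penalty matrix $\lambda I+\phi_0\phi_0^\top$. Together with (8) and (4), this gives
$$\mathbb E_1J_1^2\le4L^2\,\mathbb E_1\sum_{i\in T}\frac{(H^+_{0i})^2}{M^+_{ii}}=\frac{4L^2}N\,\mathbb E\sum_{k\ne i\in T^+}\frac{(H^+_{ki})^2}{M^+_{ii}}\le\frac{4L^2d}N .$$

For $k\neq i$ we have $|H^+_{ki}|\le(M^+_{kk}M^+_{ii})^{1/2}$, and so
$$\frac{|H^+_{ki}|^3}{M^+_{kk}M^+_{ii}}\le\frac{(H^+_{ki})^2}2\Big(\frac1{M^+_{kk}}+\frac1{M^+_{ii}}\Big).$$
By (6), (8) and (4), it follows that $\mathbb E_1|J_2|\le L\,\mathbb E_1\sum_{i\in T}|c_i|\le Ld/N$.

The left side of (9) is at most $2L$, so in its upper bound we may replace $|J_2|$ by $\min(2L,|J_2|)$. This has mean square at most $2L\,\mathbb E_1|J_2|\le2L^2d/N$. Minkowski's inequality and $2+2+\sqrt2<6$ complete the proof. ∎

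### A.5. Inference

*Verification of Assumption 5.1, part 3.* Apply Oliveira's bound to $\psi=D\phi$, with $\kappa=K^{3/2}$ and $\alpha=2e^{-cn}$. If $p\le cn$ and $c=c(K)$ is small enough, then $\|G_{T\setminus1}\|\le C/n$ outside an event of exponentially small probability. On that event, $\|G_{T\setminus1}\|\le1/\lambda=1$, so the moment bound follows.

In the Gaussian case, $1/K\le\mathbb E[D(t^\top\phi)^2]\le\sqrt{\rho K}$ for unit $t$, so $\rho$ is bounded below. Hence $|T\setminus1|\ge(1-\eta/2)n\rho$ except with exponentially small probability. Applying the Gaussian bound to the whitened treated features gives the same conclusion. ∎

*Proof of Theorem 5.2.* Let $\mathcal G$ be generated by all $(X_i,D_i)$, and define
$$z_i=v^\top G_{T\setminus i}\phi_i,\qquad \xi_i=\widehat Y_i-\mathbb E[\widehat Y_i\mid\mathcal G],\qquad \bar U_i=\mathbb E[U_i\mid\mathcal G]=a_i\frac{D_i-\gamma_i}{1-\gamma_i}.$$
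Then $u_i=z_i/(1+h_i)$. Since $G_{T\setminus i}$ is independent of unit $i$,
$$\mathbb E[z_i^4(1+\widehat Y_i^4)]\le K^2/n^4. \tag{10}$$

We decompose the error as
$$v^\top(\hat\beta-\beta_0)=\sum_iu_i\xi_i+\sum_iu_i\bar U_i+\sum_{i\in T}u_ib_i-\lambda v^\top G_T\beta_0 .$$
The last term is $O_P(1/n)$. The third has mean absolute value at most $n\mathbb E|z_1D_1b_1|\le C\|b\|_{D=1}$. For the second, apply (2) to $\bar U$, for which $\omega^2=a^2/(1-\gamma)$. Its second moment is at most
$$Kn\,\mathbb E[z_1^2D_1a_1^2]\le C\|a\|_4^2/n. \tag{11}$$
By (6), the same bound holds for $\mathbb E\sum_iu_i^2\bar U_i^2$.

Given $\mathcal G$, the first term is a sum of independent centered variables with total variance $V$. By (10), $\mathbb EV=O(1/n)$. For a lower bound, note that
$$\sum_{i\in T}u_i\phi_i^\top v=1-\lambda v^\top G_Tv\to_P1,\qquad\sum_i(\phi_i^\top v)^2=O_P(n).$$
Cauchy–Schwarz and $V\ge K^{-1}\sum_{i\in T}u_i^2$ then give $1/V=O_P(n)$. Also $\sum_iu_i^4\mathbb E[\xi_i^4\mid\mathcal G]=O_P(n^{-3})$ by (10). Lyapunov's theorem, applied conditionally on $\mathcal G$, proves the expansion.

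It remains to show that $\widehat V-V=o_P(1/n)$ under the rate conditions. The control part of $\widehat V$ has conditional variance $O_P(n^{-3})$ by (10). Its conditional mean exceeds the control part of $V$ by $\sum_{i\notin T}u_i^2\bar U_i^2$, which is $o_P(1/n)$ by (11).

On $T$, write $y=\mu+\xi$ with $\mu_i=\phi_i^\top\beta_0+a_i+b_i$. Let $\Lambda$ be diagonal with entries $u_i^2(1+h_i)\le z_i^2$. The treated part of $\widehat V$ is
$$y^\top\Lambda My=y^\top\Lambda M\mu+\mu^\top\Lambda M\xi+\xi^\top\Lambda M\xi .$$
By (10) and Jensen's inequality, $\|\Lambda y\|$, $\|\Lambda\mu\|$ and $\|\Lambda\|_F$ are all $O_P(n^{-3/2})$. We take the three terms in turn.

- By (5), $\|M\mu\|^2\le\sum_{i\in T}(a_i+b_i)^2+\lambda\|\beta_0\|^2=o_P(n)$. So the first term is $o_P(1/n)$.
- The second term is conditionally centered, with variance at most $K\|\Lambda\mu\|^2=O_P(n^{-3})$.
- Since $\Lambda_{ii}M_{ii}=u_i^2$, the conditional mean of the third term is the treated part of $V$. Its conditional variance is at most $\sum_{i\in T}u_i^4\mathbb E[\xi_i^4\mid\mathcal G]+2K^2\|\Lambda M\|_F^2=O_P(n^{-3})$.

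Hence $\widehat V/V\to_P1$, and Slutsky's theorem completes the proof. ∎

*Proof of Proposition 5.3.* With $q_i=h_i/(1+h_i)\le\min(1,h_i)$,
$$v^\top(\tilde\beta-\hat\beta)=\sum_{i\notin T}z_iq_i(\bar U_i+\xi_i).$$
Independence gives $\mathbb Eh_1^2\le\mathbb E\|G_{T\setminus1}\|^2\,\mathbb E\|\phi\|^4\le Cp^2/n^2$. By (6) and Hölder's inequality, the part involving $\bar U$ has mean absolute value at most $n\mathbb E|z_1h_1D_1a_1|\le Cp\|a\|_4/n$. The part involving $\xi$ has second moment at most
$$n\,\mathbb E[z_1^2\widehat Y_1^2q_1^2]\le n\,(\mathbb E z_1^4\widehat Y_1^4)^{1/2}(\mathbb Eh_1^2)^{1/2}\le Cp/n^2.$$
Markov's inequality gives the claim. ∎
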